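# STABILIZATION IN PLACE OF A TEST SET: PREDICTIVE LOSS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Breiman (1996) proposed to stabilize a regression procedure by refitting it to noisy copies of the responses and averaging. He argued, from an orthogonal example and from simulations, that this lowers the predictive loss: the amount by which the statistician's predictor is worse than the candidate that happens to be best on the data at hand.

We prove a general form of this claim, for controlled $X$ and Gaussian errors of known variance $\sigma^2$. Take any $K$ procedures on $N$ cases, however discontinuous, whose errors in units of $\sigma$ have fourth moments bounded by a fixed power of $N$. Stabilize them with added noise of standard deviation $t\sigma$, $0<t\le1$. Then an explicit convex combination of the stabilized predictors, found with no test set and no data splitting, has expected predictive loss $O(\sigma^2t^{-2}\log^3(KN/t))$ relative to the best of them. The factor $t^{-2}$ is necessary in the worst case for $t\ge N^{-1/3}$. Without stabilization there are two procedures for which every method has worst-case predictive loss at least of order $\sigma^2N^{2/3}$.

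The method replaces a mean eigenvalue in the tiny bootstrap by a median eigenvalue. Its analysis rests on Bézout's theorem.

*Key words and phrases.* Predictive loss, stabilization, tiny bootstrap, aggregation, oracle inequality, Stein's formula.

## 1. Introduction.

**1.1. *The problem.*** The responses in a regression with controlled $X$ form a vector
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_N).\tag{1.1}$$
Throughout, $\sigma$ is known and no model is assumed for $\mu$. From $y$ we compute $K\ge2$ vectors of fitted values $f_1,\dots,f_K$, for instance the regressions on the best subsets of each size. The model error of a fit $f$ is $\mathrm{ME}(f)=\|f-\mu\|^2$, and its prediction error is $\mathrm{ME}(f)+N\sigma^2$.

In the language of Breiman (1996), a *crystal ball* picks the index $k^*$ minimizing $\mathrm{ME}(f_k)$ for the realized $y$. The *predictive loss* of a fit $f$ is
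$$\mathrm{PL}(f)=\mathrm{ME}(f)-\mathrm{ME}(f_{k^*}).$$
This benchmark is more demanding than the smallest expected error, because $k^*$ may depend on the noise.

An independent replicate $y'$ of the responses makes the problem easy. With probability at least $1-\delta$,
$$|(f_k-f_l,\;y'-\mu)|\le\sigma\sqrt{2\log(K^2/\delta)}\;\|f_k-f_l\|\qquad\text{for all }k,l.\tag{1.2}$$
So a test set compares two fits with an error proportional to their distance. This property is enough to produce a convex combination with predictive loss of order $\sigma^2\log(K/\delta)$.

Breiman asked how the predictive loss depends on the instability of the procedure. For an orthogonal design with $M$ variables and no test set, his calculations gave bounded loss for ridge regression and order $M^{3/7}$ for subset selection. The loss became bounded again when subset selection was averaged over noisy copies of $y$. These calculations used independent coordinates and explicit shrinkage formulas. His stated aim was to treat trees, splines and neural nets, for which neither is available.

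**1.2. *An example.*** Averaging over Gaussian noise produces a smooth function of $y$. One can then use the unbiased risk estimate of Stein (1981), which is what Breiman's tiny bootstrap computes. This does not settle the matter.

Let $\sigma=1$, $\mu=0$ and $2\le m\le N$. Take $f_0=0$. For $1\le k\le m$, let $f_k$ have $k$th coordinate $-m^2y_k$ and all others zero. These procedures are linear, so averaging over noise leaves them unchanged. The true value of $\mathrm{ME}(f_k)-\mathrm{ME}(f_0)$ is $m^4y_k^2$, and its unbiased estimate is
$$m^4y_k^2+2m^2(y_k^2-1).$$
With probability bounded away from zero, $\min_k|y_k|$ lies between $1/(2m)$ and $1/m$. The estimate then selects the corresponding $f_k$, at a predictive loss of at least $m^2/4$. A test set would lose $O(\log m)$.

The error of the unbiased estimate does not shrink when two fits happen to be close. What is needed is an analogue of (1.2), with the realized distance on the right.

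**1.3. *What stabilization achieves.*** We construct from the data a vector $\tilde y$ that plays the part of $y'$. For stabilized procedures satisfying a moment bound, it obeys (1.2) up to logarithms, a factor $1/t$ and the addition of $\sigma$ to the distance. The moment bound enters only through its logarithm. Nothing else is asked of the original procedures, which are used as black boxes.

It follows that a convex combination has predictive loss $\sigma^2/t^2$ times logarithms. Conversely, for $N^{-1/3}\le t\le 1$, no method has worst-case loss of smaller order than $\sigma^2/t^2$. Adding noise therefore takes the worst-case predictive loss from a power of $N$ down to a power of $\log N$, provided $K$ and the moment bound are polynomial in $N$.

**1.4. *Earlier work.*** Oracle inequalities with leading constant 1 and a remainder of order $\sigma^2\log K$, with the same data used for fitting and for combining, are known for projections [Leung and Barron (2006)]. They are also known for affine estimators under conditions on their matrices [Dalalyan and Salmon (2012) and Bellec (2018)]. Bellec's inequality uses the realized errors, assumes a bound on operator norms, and is the closest result to ours. For general Lipschitz estimators, Bellec and Zhang (2021) analyze selection by Stein's estimate and get remainders that grow like a power of $N$ in the worst case. We know of no earlier bound with a polylogarithmic remainder for general nonlinear fits of the kind treated here.

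One can split $y$ into the independent vectors $y+t\xi$ and $y-\xi/t$, where $\xi$ is an independent copy of the noise [Nemirovski (2000) and Oliveira, Lei and Tibshirani (2021)]. This provides a test set for a single perturbed fit. That fit carries the extra variance which averaging is meant to remove, namely $pt^2\sigma^2$ for least squares on $p$ variables.

Bühlmann and Yu (2002) study the variance reduction due to averaging. Soloff, Barber and Willett (2024) and Barber and Samworth (2026) prove that averaging makes arbitrary bounded algorithms stable. But stability of each candidate need not make their comparison reliable, as Bayle, Janson and Mackey (2025) show for cross-validation. Gastpar, Nachum, Shafer and Weinberger (2024) relate instability to the impossibility of estimating a classifier's error, and characterize estimability by a posterior variance. Our lower bound is in a similar spirit and uses the random codes of Shannon (1948).

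The upper bound borrows two devices. The final combination step is the $Q$-aggregation of Rigollet (2012) and Dai, Rigollet and Zhang (2012). Rotating Gaussian vectors and counting roots comes from Kane (2011), and Lemma A.1 is a variant of the strong anticoncentration inequality of Kane (2017). The use of these root counts to estimate realized errors, through a median eigenvalue, appears to be new.

## 2. Organization of the article.

*Section 3* defines the stabilized predictors, the median bootstrap and the synthetic test set.

*Section 4* gives the upper bounds on predictive loss.

*Section 5* states the inequality behind them and explains why it holds.

*Section 6* gives the lower bounds.

*Section 7* contains concluding remarks.

*The Appendix* contains the proofs.

The letters $C$ and $c$ denote positive absolute constants whose values may change. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $Dh$ is the Jacobian matrix of $h$.

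## 3. Definitions.

**3.1. *Stabilized predictors.*** A procedure is a measurable map $g:\mathbb R^N\to\mathbb R^N$ from responses to fitted values. Given procedures $g_1,\dots,g_K$ and $0<t\le1$, the stabilized predictors are
$$f_k(y)=E_\xi\,g_k(y+t\xi),\qquad\xi\sim N(0,\sigma^2I_N).\tag{3.1}$$
Our one assumption is that, at the true $\mu$ and for some $R\ge1$,
$$E\|g_k(y+t\xi)-\mu\|^4\le R^4\sigma^4,\qquad k=1,\dots,K.\tag{3.2}$$
By the Cauchy–Schwarz inequality applied to the Gaussian kernel, (3.2) makes each $f_k$ finite and smooth.

The assumption is mild. Suppose each procedure fits at least as well as the zero vector, that is, $\|y-g_k(y)\|\le\|y\|$. Then (3.2) holds with $R=\|\mu\|/\sigma+4\sqrt N$. This covers best subsets, stepwise regression, CART, MARS, and least squares over any class containing zero, on any design.

**3.2. *The median bootstrap.*** Write $h_{kl}=f_k-f_l$. Since
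$$\mathrm{ME}(f_k)-\mathrm{ME}(f_l)=\|y-f_k\|^2-\|y-f_l\|^2+2(h_{kl},\varepsilon),$$
the quantity to be estimated is $(h_{kl},\varepsilon)$.

Fix an odd integer $r=2j+1\ge3$. Draw $U_1,\dots,U_r$ from $N(0,\sigma^2I_N)$, independently of each other and of $y$. Form the $r\times r$ matrix
$$\Gamma^{kl}_{ab}=(U_a,\;Dh_{kl}(y)\,U_b).$$
The mean of its eigenvalues is the randomized trace estimate [Hutchinson (1989)] of $\sigma^2\operatorname{div}h_{kl}$. This is the tiny bootstrap with $r$ draws. We use instead
$$\phi_{kl}=\text{the median eigenvalue of }\tfrac12\big(\Gamma^{kl}+(\Gamma^{kl})^T\big),$$
and call it the *median bootstrap*.

**3.3. *The synthetic test set.*** Let $\tilde y$ minimize
$$\max_{k<l}\frac{|(h_{kl},\,y-w)-\phi_{kl}|}{\|h_{kl}\|+\sigma}\tag{3.3}$$
over $w\in\mathbb R^N$, with every $h_{kl}$ evaluated at the observed $y$. This is a linear program. If there are several minimizers, take the one nearest to $y$.

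We use $\tilde y$ as we would use test responses. The *selected* predictor is $f_{\hat k}$, where $\hat k$ minimizes $\|\tilde y-f_k\|$. For a probability vector $\alpha$, put $f_\alpha=\sum\alpha_kf_k$. The *combined* predictor is $\hat f=f_{\hat\alpha}$, where $\hat\alpha$ minimizes
$$\|\tilde y-f_\alpha\|^2+\tfrac12\sum_k\alpha_k\|f_k-f_\alpha\|^2.\tag{3.4}$$

## 4. Predictive loss after stabilization.

**4.1. *Arbitrary procedures.*** Probabilities below refer to $y$ and the $U_a$.

**THEOREM 4.1.** *Assume* (1.1), (3.1) *and* (3.2), *with $0<t\le1$. Put*
$$\lambda=C\,\frac{\sigma\sqrt r}{t}\Big(r+\log\frac{NR}{t}\Big).$$
*With probability at least $1-2K^2e^{-r}$, the following hold together:*

(a) $|(f_k-f_l,\;\tilde y-\mu)|\le\lambda(\|f_k-f_l\|+\sigma)$ *for all $k,l$;*

(b) $\mathrm{PL}(f_{\hat k})\le2\lambda(\|f_{\hat k}-f_{k^*}\|+\sigma)$;

(c) $\mathrm{PL}(\hat f)\le2\lambda(\lambda+\sigma)$.

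For a given $r$, the construction uses neither $\lambda$ nor $R$.

**COROLLARY 4.2.** *Under the same assumptions, let $r$ be the least odd integer above $4\log(2KR)$. Then*
$$E\max\{\mathrm{PL}(\hat f),0\}\le C\,\frac{\sigma^2}{t^2}\log^3\frac{KNR}{t}.$$
*In particular, $E\,\mathrm{ME}(\hat f)$ exceeds $E\min_k\mathrm{ME}(f_k)$ by at most this amount.*

For example, stabilize subset selection with $t=1$, as in Breiman's simulations. Let the design be arbitrary, and let $\|\mu\|/\sigma$ be at most a fixed power of $N$. There are at most $N+1$ subset sizes to consider, so the expected predictive loss of $\hat f$ is $O(\sigma^2\log^3N)$.

Part (b) concerns the choice of a single predictor. Breiman's orthogonal calculation relies on the error curve having a quadratic minimum. Suppose, correspondingly, that for some $\kappa>0$ and $b\ge0$,
$$\mathrm{PL}(f_k)\ge\kappa\|f_k-f_{k^*}\|^2-b\qquad\text{for all }k.$$
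Then (b) and the inequality $2\lambda x\le\kappa x^2/2+2\lambda^2/\kappa$ give
$$\mathrm{PL}(f_{\hat k})\le4\lambda^2/\kappa+4\lambda\sigma+b.$$
The combined predictor needs no such condition.

**4.2. *Procedures of low degree.*** Some procedures can be used as they are.

**THEOREM 4.3.** *Assume* (1.1). *In place of* (3.1) *and* (3.2), *let $f_k=P_k/Q_k$, where $P_k$ is a polynomial map, $Q_k$ is a nonzero real polynomial, and both have degree at most $d\ge1$. Then the conclusions of Theorem* 4.1 *hold with $\lambda=C\sigma d\sqrt r$.*

For a suitable $r$, the predictive loss of $\hat f$ is thus at most $C\sigma^2d^2\log(K/\delta)$ with probability $1-\delta$, whatever the dimension and the coefficients. For affine estimators this removes the operator norm condition of Bellec (2018). The order $\sigma^2\log K$ is optimal already for fixed vectors [Bunea, Tsybakov and Wegkamp (2007)].

**4.3. *Finitely many refits.*** The matrices $\Gamma^{kl}$ can be computed from the refits used for stabilizing. Draw independent copies $\xi_1,\dots,\xi_B$ of $\xi$, and replace $f_k$ and $\Gamma^{kl}_{ab}$ by
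$$\frac1B\sum_ig_k(y+t\xi_i),\qquad\frac1{Bt\sigma^2}\sum_i\big(U_a,(g_k-g_l)(y+t\xi_i)\big)(U_b,\xi_i).$$

**PROPOSITION 4.4.** *With these replacements, Theorem* 4.1 *remains true if the failure probability is increased by $CK^2r^2NR^2/(t^2B)$.*

A polynomial number of refits is therefore enough.

## 5. Why the median works.

Everything in Section 4 comes from one inequality for a pair of predictors.

**PROPOSITION 5.1.** *Fix $k$ and $l$. Under the assumptions of Theorem* 4.1, *or of Theorem* 4.3, *and with the corresponding $\lambda$,*
$$P\Big\{|\phi_{kl}-(h_{kl},\varepsilon)|>\tfrac12\lambda(\|h_{kl}\|+\sigma)\Big\}\le3e^{-r}.$$

Here is the idea. The $r$ numbers $F_a=(U_a,h_{kl}(y))$ are of size $\sigma\|h_{kl}\|$, because the $U_a$ are independent of $y$. Now rotate $\varepsilon$ toward $U_1,\dots,U_r$. The joint distribution does not change, and the derivative of $F$ with respect to the $r$ angles is
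$$\Delta=\Gamma^{kl}-(h_{kl},\varepsilon)I_r.$$
For stabilized procedures, $F$ is very close to a polynomial of logarithmic degree in the angles, as long as these stay of order $t$.

The derivative of a polynomial map can be much larger than its value in a few directions. This is what spoils the mean eigenvalue in subsection 1.2. Bézout's theorem shows that it is exponentially unlikely to happen in more than half of the directions. So $\Gamma^{kl}$ is close to $(h_{kl},\varepsilon)I_r$ on a subspace of dimension greater than $r/2$, and that determines its median eigenvalue.

## 6. Too little noise.

The dependence on $t$ in Section 4 cannot be avoided by any method. In this section $t=0$ is allowed and means $f_k=g_k$.

**THEOREM 6.1.** *Assume* (1.1). *Let $0\le t\le1$, $K\ge2$ and $q=\min\{N,\lfloor\log_2K\rfloor\}$. There are procedures $g_1,\dots,g_K$ with values in $[-2\sigma,2\sigma]^N$ such that every predictor $f$ satisfies*
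$$\max_{\mu\in\{0,\pm\sigma\}^N}E\,\mathrm{PL}(f)\ge c\,\sigma^2q\,\min\Big\{\frac1{t^2},\Big(\frac Nq\Big)^{2/3}\Big\}.$$
*Here $f$ may be randomized and need not be a combination of the $f_k$.*

These procedures satisfy (3.2) with $R=3\sqrt N$. Take this $R$, let $K$ be at most a fixed power of $N$, and let $N^{-1/3}\le t\le1$. Then the smallest attainable worst-case expected predictive loss is $\sigma^2/t^2$, up to a factor of order $\log^3N$. For $t\le N^{-1/3}$, and in particular without stabilization, it is at least $c\sigma^2N^{2/3}$ even when $K=2$.

Neither the moment bound nor all dependence on $N$ can be dropped from Corollary 4.2.

**COROLLARY 6.2.** *Fix $0<t\le1$ and $K=2$, and let $\mu$ range over $\{0,\pm\sigma\}^N$. If $R$ is unrestricted, the smallest attainable worst-case expected predictive loss is at least $c\sigma^2N^{2/3}$. If $R=3\sqrt N$, it tends to infinity with $N$.*

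So the bounded loss that Breiman found in the orthogonal example does not hold for all procedures.

## 7. Concluding remarks.

Averaging over perturbed data is usually justified as a way to reduce variance. In the Gaussian model it has a second effect. The averaged predictors can be compared with each other, on the data that produced them, nearly as well as a test set would compare them.

The benchmark here, as in Breiman's comparisons, is the best *stabilized* predictor. Stabilizing can make a procedure better or worse. By Jensen's inequality, the risk of $f_k$ is at most the risk of $g_k$ at noise variance $(1+t^2)\sigma^2$.

Several questions remain. We have not found the exact power of the logarithm, or the order of the loss for $t<N^{-1/3}$. The constants and the number of refits have not been optimized. The rotation argument needs Gaussian errors of known variance, and it says nothing about prediction at new random $X$.

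## APPENDIX

By scaling, take $\sigma=1$ throughout.

**A1. Polynomial maps.** We use two standard facts.

*Bézout's theorem.* A system of $j$ polynomial equations of degree at most $d$ in $j$ unknowns has at most $d^j$ solutions with nonsingular Jacobian.

*The area formula.* If $\pi$ is a $C^1$ map from an open subset of $\mathbb R^j$ to $\mathbb R^j$ and $\omega\ge0$ is measurable, then
$$\int\omega(\pi(x))\,|\det D\pi(x)|\,dx=\int\omega(u)\,\#\pi^{-1}(u)\,du.$$

**LEMMA A.1.** *Let $r=2j+1\ge3$, and let $P:\mathbb R^r\to\mathbb R^r$ be a polynomial map of degree at most $d\ge1$. Let $F$ be a $C^1$ map on an open set $O\subset\mathbb R^r$ such that $F(x)$ is a scalar multiple of $P(x)$ at every point. If $x$ is uniform on $[-b,b]^r$, then*
$$P\Big\{x\in O,\ \ s_{j+1}(DF(x))>\frac{Cd}{b\sqrt r}\,\|F(x)\|\Big\}\le e^{-r}.$$

PROOF. Consider the event $s_{j+1}(DF)>\Lambda\|F\|$ for some $\Lambda>0$. Since $DF=0$ almost everywhere on $\{F=0\}$, we may assume $F\ne0$. Let $E_i$ be the part of the event on which $|F_i|$ is the largest coordinate in absolute value.

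On the open set $\{F_i\ne0\}$ put $\pi=F/F_i=P/P_i$. The matrices $F_i\,D\pi$ and $DF$ differ by a matrix of rank at most one, so $s_j(F_i\,D\pi)\ge s_{j+1}(DF)$. Hence on $E_i$,
$$s_j(D\pi)>\Lambda\|\pi\|,\qquad1\le\|\pi\|\le\sqrt r.$$

By the Cauchy–Binet formula, the product of the $j$ largest singular values is at most the sum of the absolute values of the $j\times j$ minors. For $u\in\mathbb R^j$ put
$$\omega(u)=\max(1,\|u\|)^{-j}\,1\{\|u\|\le\sqrt r\}.$$
Then on $E_i$,
$$\Lambda^j\le\sum_{|S|=|T|=j}\omega(\pi_S)\,|\det D_T\pi_S|,\tag{A.1}$$
where $S$ indexes coordinates of $\pi$ and $T$ indexes coordinates of $x$.

Fix $S$, $T$ and the coordinates of $x$ outside $T$. A solution of $\pi_S=u$ with $\det D_T\pi_S\ne0$ is a nonsingular solution of $P_S-uP_i=0$, because the Jacobian of that system is $P_i\,D_T\pi_S$ there. There are at most $d^j$ such solutions. By the area formula, the integral over $x_T$ of the corresponding term of (A.1) is at most
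$$d^j\int\omega=d^jv_j\big(1+j\log\sqrt r\big).$$
Here $v_j\le(2\pi e/j)^{j/2}$ is the volume of the unit ball in $\mathbb R^j$.

Integrate over the remaining coordinates, and sum over $S$, $T$ and $i$. Since $r\le3j$, the event has probability at most
$$r\,4^r\,v_j\big(1+j\log\sqrt r\big)\Big(\frac d{2b\Lambda}\Big)^j\le\Big(\frac{C'd}{b\Lambda\sqrt r}\Big)^j.$$
Take $\Lambda=e^3C'd/(b\sqrt r)$. ∎

**A2. Proof of Proposition 5.1.** Write $h(z)=h_{kl}(\mu+z)$ and $Z=\varepsilon$. Let $U$ be the $N\times r$ matrix with columns $U_a$, and put
$$\Delta=U^TDh(Z)U-(h(Z),Z)I_r.$$

*Step 1: the median.* There is a subspace of dimension $r-j=j+1$ on which $\|\Delta v\|\le s_{j+1}(\Delta)\|v\|$. On it, $|v^T\Delta v|\le s_{j+1}(\Delta)\|v\|^2$. By the Courant–Fischer theorem, the symmetric part of $\Delta$ has at least $j+1$ eigenvalues that are at most $s_{j+1}(\Delta)$, and at least $j+1$ that are at least $-s_{j+1}(\Delta)$. Therefore
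$$|\phi_{kl}-(h(Z),Z)|\le s_{j+1}(\Delta).\tag{A.2}$$

*Step 2: rotations.* Let $\delta_0,\dots,\delta_r$ be the standard basis of $\mathbb R^{r+1}$. For $x\in\mathbb R^r$ put
$$w=(1,x),\qquad\gamma=\frac2{1+x\cdot x},\qquad\theta=\gamma w-\delta_0,\qquad e_a=\delta_a-\gamma x_aw.$$
The vectors $-\theta,e_1,\dots,e_r$ are the columns of the reflection $I-\gamma ww^T$, so they are orthonormal. Direct calculation gives
$$w=\theta-\sum_ix_ie_i,\qquad\partial_b\theta=\gamma e_b,\qquad\partial_be_a=-\gamma\big(1\{a=b\}\,w+x_ae_b\big).\tag{A.3}$$

Let $G$ be an $N\times(r+1)$ matrix of independent standard normals. Set $Z(x)=G\theta(x)$ and $U_a(x)=Ge_a(x)$. For every $x$ these have the joint distribution of $Z,U_1,\dots,U_r$. The same is true if $x$ is random and independent of $G$. Let $\Delta(x)$ be the matrix $\Delta$ computed from them. It suffices to bound $s_{j+1}(\Delta(x))$ for $x$ uniform on a cube of our choice.

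Define $F_a(x)=(U_a(x),h(Z(x)))$. By (A.3),
$$DF=\gamma\big[\Delta(x)+(x\cdot F)I_r-xF^T\big].$$
For $\|x\|\le1/2$ we have $\gamma\ge1$, and so
$$s_{j+1}(\Delta(x))\le s_{j+1}(DF(x))+\|F(x)\|.\tag{A.4}$$
Given $x$ and $Z(x)$, the vector $F(x)$ is $N(0,\|h(Z(x))\|^2I_r)$. By Gaussian concentration, except with probability $e^{-r}$,
$$\|F(x)\|\le3\sqrt r\,\|h(Z(x))\|.\tag{A.5}$$

*Step 3: rational predictors.* In the setting of Theorem 4.3, $h$ is a scalar function times a polynomial map of degree at most $2d$. The entries of $\theta/\gamma$ and $e_a/\gamma$ are polynomials of degree at most 2 in $x$. Hence, for fixed $G$, the map $F$ is a scalar multiple of a polynomial map of degree at most $4d+2$. It is $C^1$ on the open set where $Q_kQ_l(\mu+Z(x))\ne0$, and $x$ lies in this set almost surely.

Apply Lemma A.1 given $G$, with $b=1/(2\sqrt r)$. Except with probability $e^{-r}$, we get $s_{j+1}(DF)\le Cd\|F\|$. With (A.2), (A.4) and (A.5), this proves the proposition in the rational case.

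*Step 4: analytic continuation.* Now assume (3.1) and (3.2). Put $\tau=\sqrt{1+t^2}$ and $\psi(z)=(g_k-g_l)(\mu+\tau z)$. Expand $\psi$ in the Hermite polynomials $\mathrm{He}_\alpha$ of $N$ variables. By (3.2) and Mehler's formula,
$$\psi=\sum_\alpha\psi_\alpha\frac{\mathrm{He}_\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha\|\psi_\alpha\|^2\le4R^2,\qquad h=\sum_\alpha\tau^{-|\alpha|}\psi_\alpha\frac{\mathrm{He}_\alpha}{\sqrt{\alpha!}}.$$

Let $G_i$ be the $i$th row of $G$. For $\theta\in\mathbb C^{r+1}$ define
$$V_m(\theta,G_i)=\sum_{|\beta|=m}\frac{m!}{\beta!}\,\theta^\beta\,\mathrm{He}_\beta(G_i).$$
These variables are orthogonal for different $m$, and $E|V_m|^2=m!\,\|\theta\|^{2m}$, where the norm is Hermitian. For a real unit vector $\theta$, the addition formula for Hermite polynomials gives $V_m=\mathrm{He}_m(\theta\cdot G_i)$. Consider
$$H(\theta)=\sum_\alpha\tau^{-|\alpha|}\frac{\psi_\alpha}{\sqrt{\alpha!}}\prod_{i=1}^NV_{\alpha_i}(\theta,G_i).$$
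The terms are orthogonal, and the series converges in $L^2$ locally uniformly on $\|\theta\|<\tau$. So $H$ is a holomorphic $L^2$-valued map on this ball, with $E\|H(\theta)\|^2\le4R^2$. For each real unit $\theta$, $H(\theta)=h(G\theta)$ almost surely.

Let $x$ be complex with $\|x\|<t/4$, and read $x\cdot x$ as $\sum x_a^2$. Then $\|e_a(x)\|\le2$, and
$$\|\theta(x)\|^2=1+\frac{4\big(\|x\|^2-\operatorname{Re}(x\cdot x)\big)}{|1+x\cdot x|^2}\le1+\frac{8\|x\|^2}{(15/16)^2}<\tau^2.$$
The bilinear products $F_a(x)=Ge_a(x)\cdot H(\theta(x))$ therefore extend $F$ to a holomorphic $L^1$-valued map on $\|x\|<t/4$. By the Cauchy–Schwarz inequality,
$$E\|F(x)\|\le A:=4R\sqrt{rN}.$$
At a real $x$, its $L^1$ derivatives agree almost surely with the pathwise derivatives of Step 2, since both are limits of the same difference quotients.

*Step 5: stabilized predictors.* Let $P$ be the Taylor polynomial of $F$ at 0 of total degree $d$. It is a polynomial map with random real coefficients. By Cauchy's estimate on complex lines through 0, the homogeneous term of degree $m$ has $L^1$ norm at most $A(4\|x\|/t)^m$. Hence
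$$E\|F(x)-P(x)\|\le A2^{-d}\qquad\text{for complex }\|x\|\le t/8.$$
For real $\|x\|\le t/16$, Cauchy's estimate bounds each partial derivative of $F-P$ by $16A2^{-d}/t$ in $L^1$. For such $x$, then,
$$E\big(\|F-P\|+\|DF-DP\|_{\mathrm{op}}\big)\le17rA2^{-d}/t.$$
Take $d=\lceil5(r+\log(NR/t))\rceil$. Since $r\ge3$, the right side is at most $e^{-r}$.

Now let $x$ be uniform on $[-b,b]^r$ with $b=t/(16\sqrt r)$. By Markov's inequality, except with probability $e^{-r}$, both $\|F-P\|$ and $\|DF-DP\|_{\mathrm{op}}$ are at most 1. By Lemma A.1 applied to $P$ given $G$, except with probability $e^{-r}$,
$$s_{j+1}(DP)\le(Cd/t)\|P\|.$$
Together with (A.4) and (A.5), these give
$$s_{j+1}(\Delta(x))\le\frac{Cd}t(\|F\|+1)+1+\|F\|\le\frac{C'd\sqrt r}t\big(\|h(Z(x))\|+1\big)$$
outside an event of probability $3e^{-r}$. Apply (A.2). ∎

**A3. Proofs for Section 4.**

*Theorems 4.1 and 4.3.* By Proposition 5.1 and a union bound, with probability at least $1-2K^2e^{-r}$ the value of (3.3) at $w=\mu$ is at most $\lambda/2$. Then so is its value at $w=\tilde y$. Subtracting the two bounds gives (a).

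For (b), use (a) in the identity
$$\mathrm{PL}(f_{\hat k})=\|\tilde y-f_{\hat k}\|^2-\|\tilde y-f_{k^*}\|^2+2(f_{\hat k}-f_{k^*},\tilde y-\mu).$$

For (c), let $\Phi_w(\alpha)$ be the expression (3.4) with $w$ in place of $\tilde y$. Equivalently,
$$\Phi_w(\alpha)=\tfrac12\|w-f_\alpha\|^2+\tfrac12\sum_k\alpha_k\|w-f_k\|^2.$$
Let $\alpha^*$ be the point mass at $k^*$. On the segment from $\hat\alpha$ to $\alpha^*$, the function $\Phi_{\tilde y}$ is quadratic with nonnegative initial slope. Hence
$$\Phi_{\tilde y}(\alpha^*)\ge\Phi_{\tilde y}(\hat\alpha)+\tfrac12\|\hat f-f_{k^*}\|^2.$$
Also, $\Phi_\mu(\alpha)-\Phi_{\tilde y}(\alpha)$ equals $2(f_\alpha,\tilde y-\mu)$ plus a constant. It follows that
$$\begin{aligned}\mathrm{PL}(\hat f)&\le2(\hat f-f_{k^*},\tilde y-\mu)-\tfrac12\|\hat f-f_{k^*}\|^2-\tfrac12\sum_k\hat\alpha_k\|f_k-\hat f\|^2\\&=\sum_k\hat\alpha_k\Big[2(h_{kk^*},\tilde y-\mu)-\tfrac12\|h_{kk^*}\|^2\Big].\end{aligned}$$
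By (a), each bracket is at most $2\lambda^2+2\lambda$. ∎

*Corollary 4.2.* On the good event use (c). In all cases $\mathrm{PL}(\hat f)\le\max_k\mathrm{ME}(f_k)$, and this maximum has second moment at most $KR^4$ by (3.2) and Jensen's inequality. The bad event therefore contributes at most $(2K^3R^4e^{-r})^{1/2}\le1$. ∎

*Proposition 4.4.* Fix a pair $k,l$. Put $g=(g_k-g_l)(y+t\xi)$, and write $h_B,\Gamma_B$ for the Monte Carlo versions of $h_{kl},\Gamma^{kl}$. They are unbiased given $y$ and $U$, because $Dh_{kl}(y)=E_\xi[g\xi^T]/t$.

We have $E\|g\|^4\le16R^4$, $E\|\xi\|^4\le3N^2$ and $E_U\|U^Tg\|^2\|U^T\xi\|^2\le3r^2\|g\|^2\|\xi\|^2$. Hence each of
$$\|h_B-h_{kl}\|,\qquad|(h_B-h_{kl},\varepsilon)|,\qquad\|\Gamma_B-\Gamma^{kl}\|_{\mathrm{op}}$$
has second moment at most $Cr^2NR^2/(t^2B)$. By Markov's inequality, all of them are at most 1, for all pairs, outside the stated additional event.

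The median eigenvalue is 1-Lipschitz in the operator norm. So the inequality of Proposition 5.1 passes to the Monte Carlo quantities with a larger $C$. The rest of the proof of Theorem 4.1 is deterministic. ∎

**A4. Proof of Theorem 6.1.** We put a prior on $\mu$ and show that its Bayes risk exceeds the expected error of the crystal ball. The prior occasionally leaves two distant explanations of the data about equally likely. The crystal ball can tell which is right, and the statistician cannot.

Let $m=\min\{t^{-2},(N/q)^{2/3}\}\ge1$. Let $\eta\le1$ be a small absolute constant, chosen below, and put $n=\lfloor\sqrt{\eta m}\rfloor$. Then
$$t^2n^2\le\eta,\qquad qn^3\le N.$$

If $n$ is below a fixed constant $n_0$, a lower bound $cq$ suffices. Take $\mu$ uniform on $\{\pm1\}^q\times\{0\}^{N-q}$, and take the $2^q$ constant procedures with these values. Here and below, repeat procedures as needed to reach $K$. The crystal ball has error zero and the Bayes risk is $cq$. From now on, $n\ge n_0$ is large.

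*One block.* Work in dimension $n^2$. For a standard normal $z$, the variable
$$\iota=1+z-\log\cosh(1+z)$$
has positive variance and a finite third moment. Its mean $I$ is positive, since it is a Kullback–Leibler divergence between distinct distributions.

Put $W=\lceil e^{In^2}\rceil$, and draw a code $x_1,\dots,x_W$ of independent uniform sign vectors. Let $J=0$ with probability $1/2$, and otherwise let $J$ be uniform on $\{1,\dots,W\}$. The mean of the block is $X=x_J$ if $J\ge1$, and a fresh uniform sign vector if $J=0$. Observe $Y=X+Z$, with $Z$ standard normal.

The code is known to the statistician, and all posterior quantities are conditional on it. Unconditional expectations average over it. Put
$$p=P(J=0\mid Y),\qquad p_i=P(J=i\mid Y),\qquad a=E(X\mid Y).$$
Given $Y$ and $J=0$, the coordinates of $X$ are independent with mean vector $b=(\tanh Y_\nu)_\nu$. Further,
$$p_i=pe^{\ell_i},\qquad\ell_i=(x_i,Y)-\sum_\nu\log\cosh Y_\nu-\log W,\qquad a-b=\sum_ip_i(x_i-b).$$
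Define
$$v=p(a-b)=-\operatorname{Cov}(X,1\{J=0\}\mid Y),\qquad\zeta=(v,X-a).$$
The entries of $v$ are at most $1/2$ in absolute value. Also $E\zeta=0$ and $|\zeta|\le n^2$. We claim that
$$E\|v\|^2\le Cn,\qquad E\zeta^2\ge cn^3.\tag{A.6}$$

To prove this, condition on $J=1$. Then $\ell_1+\log W$ is a sum of $n^2$ independent copies of $\iota$, and $|E\ell_1|\le\log2$. By the Berry–Esseen theorem, $\ell_1$ falls in any given unit interval with probability at most $C/n$. The same theorem gives an absolute constant $A_0$ such that, for large $n$,
$$Ee^{-|\ell_1|}\le C/n,\qquad P(|\ell_1|\le A_0)\ge2/n.\tag{A.7}$$

Put
$$T_0=\sum_{i\ge2}e^{\ell_i},\qquad T_1=\sum_{i\ge2}e^{\ell_i}\,|(x_i-b,\,x_1-b)|.$$
Given $J=1$, $x_1$ and $Y$, the other code words are still uniform. As a function of $x_i$, $We^{\ell_i}$ is the density, relative to the uniform distribution, of the product distribution with mean $b$. That distribution has coordinate variances at most 1. Hence the conditional means of $T_0$ and $T_1$ are at most 1 and $\|x_1-b\|\le2n$, respectively. Since $p_i\le e^{\ell_i}$,
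$$\big|(a-b,\,x_1-b)-p_1\|x_1-b\|^2\big|\le T_1.\tag{A.8}$$

Now use symmetry among the code words, the bound $pp_1\le e^{-|\ell_1|}$, (A.7) and (A.8):
$$E\|v\|^2=\tfrac12E\big[p^2(a-b,\,x_1-b)\mid J=1\big]\le\tfrac12\big(4n^2\cdot C/n+2n\big).$$
This is the first half of (A.6).

For the second half, note that $E(\zeta\mid Y,J=0)=-p\|a-b\|^2$. Therefore
$$E\zeta^2\ge E\,p^3\|a-b\|^4.$$
Given $J=1$, Hoeffding's inequality shows that $\|x_1-b\|^2\ge cn^2$ except with probability $e^{-cn^2}$. By (A.7) and Markov's inequality, with conditional probability at least $1/(2n)$ we have all of
$$|\ell_1|\le A_0,\qquad\|x_1-b\|^2\ge cn^2,\qquad T_0\le4,\qquad T_1\le8n.$$
On this event $p=(1+e^{\ell_1}+T_0)^{-1}\ge c$ and $p_1\ge c$. Then (A.8) gives $\|a-b\|\ge cn$ for large $n$. This proves (A.6).

*Adding noise.* Let $Y'=Y+t\xi$ and $\tau=\sqrt{1+t^2}$. Let $V$ be any function of $(J,X)$ with $\|V\|\le\beta$. Given $(J,X)$, the total variation distance between the distributions of $Y'/\tau$ and $Y$ is at most $n(1-1/\tau)/\sqrt{2\pi}\le nt^2/4$.

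Apply to $Y'/\tau$ the Bayes estimator of $V$ designed for $Y$. Its squared error is bounded by $4\beta^2$, so its risk rises by at most $\beta^2nt^2$. The Bayes estimator based on $Y'$ does at least as well. Since $\xi$ is independent of everything else, the orthogonality of conditional expectations gives
$$E\|E(V\mid Y')-E(V\mid Y)\|^2\le\beta^2nt^2.\tag{A.9}$$

Put $a'=E(X\mid Y')$ and $v'=-\operatorname{Cov}(X,1\{J=0\}\mid Y')$. These are functions of $Y'$, and their stabilized versions are $\bar a=E(a'\mid Y)$ and $\bar v=E(v'\mid Y)$. Apply (A.9) to $X$, $1\{J=0\}$ and $X1\{J=0\}$, and then use Jensen's inequality. This gives
$$E\|\bar a-a\|^2\le t^2n^3\le\eta n,\qquad E\|\bar v-v\|^2\le9\eta n.\tag{A.10}$$

*A group of blocks.* Take $n$ independent blocks with independent codes. Let $X,a,v$ and the other vectors now denote concatenations over these blocks.

The variable $S=(v,X-a)$ is a sum of $n$ independent copies of $\zeta$. By (A.6) and the bound $|\zeta|\le n^2$,
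$$ES^2\ge cn^4,\qquad ES^4\le n^4ES^2+3(ES^2)^2\le C(ES^2)^2.$$
Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge c_1n^2$.

Similarly, $(\bar v-v,X-a)$ is a sum of $n$ independent centered terms. By (A.10) its second moment is at most $36\eta n^4$. Thus
$$E|(\bar v,X-a)|\ge(c_1-6\sqrt\eta)n^2,\qquad E\|\bar v\|^2\le C_1n^2,\qquad E\|\bar a-a\|^2\le\eta n^2.$$
The constants $c_1$ and $C_1$ do not depend on $\eta$.

Use the two procedures $a'\pm\rho v'$, with $0<\rho\le1$. Their stabilized versions have errors
$$\|X-a\|^2-2(\bar a-a,X-a)\mp2\rho(\bar v,X-a)+\|\bar a-a\pm\rho\bar v\|^2.$$
The second term has mean zero. The crystal ball can choose the sign that makes the third term negative. Therefore
$$E\|X-a\|^2-E\min_\pm\|\bar a\pm\rho\bar v-X\|^2\ge\big[2\rho(c_1-6\sqrt\eta)-2\eta-2\rho^2C_1\big]n^2.$$
Choose first $\rho$ and then $\eta$ small. The right side is then at least $cn^2$.

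*Conclusion.* Take $q$ independent groups, and let the procedures range over the $2^q$ choices of one sign per group. On the remaining $N-qn^3$ coordinates, set the mean and all procedures equal to zero. The procedures take values in $[-2,2]^N$.

Both the Bayes risk and the error of the crystal ball add over groups. Their expected difference is at least $cqn^2\ge c'qm$. Fix codes for which the conditional difference is at least its average. Every predictor has average risk at least the Bayes risk, so its average predictive loss is at least $c'qm$. ∎

**A5. Proof of Corollary 6.2.** Take the prior and the two procedures from A4 for $t=0$ and $K=2$. The distribution of $y$ is a finite mixture of normals, so polynomials are dense in its $L^2$ space. The expected error of the crystal ball is continuous in $L^2$. Hence there are two polynomial maps $f_1,f_2$ for which the Bayes risk still exceeds it by $cN^{2/3}$.

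For any $t$, the averaging (3.1) is a bijection on polynomials, since it only adds terms of lower degree. So $f_1,f_2$ are the stabilized versions of polynomial procedures. These satisfy (3.2) for all $\mu\in\{0,\pm1\}^N$, with some finite $R$. This proves the first statement.

For the second, carry out this construction in a fixed dimension $N_0$, with moment bound $R_0$. Extend the prior and the procedures by zero to any dimension $N\ge\max(N_0,R_0^2)$. Condition (3.2) holds on $\{0,\pm1\}^N$ with $R_0+\sqrt N\le3\sqrt N$, and the lower bound $cN_0^{2/3}$ is unchanged. Since $N_0$ is arbitrary, the loss tends to infinity. ∎

## REFERENCES

BARBER, R. F. and SAMWORTH, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

BAYLE, A., JANSON, L. and MACKEY, L. (2025). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

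BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

BREIMAN, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** 2350–2383.

BÜHLMANN, P. and YU, B. (2002). Analyzing bagging. *Ann. Statist.* **30** 927–961.

BUNEA, F., TSYBAKOV, A. B. and WEGKAMP, M. H. (2007). Aggregation for Gaussian regression. *Ann. Statist.* **35** 1674–1697.

DAI, D., RIGOLLET, P. and ZHANG, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40** 1878–1905.

DALALYAN, A. S. and SALMON, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

GASTPAR, M., NACHUM, I., SHAFER, J. and WEINBERGER, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

HUTCHINSON, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **18** 1059–1076.

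KANE, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Comput. Complexity* **20** 389–412.

KANE, D. M. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* **45** 1612–1679.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

RIGOLLET, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* **40** 639–665.

SHANNON, C. E. (1948). A mathematical theory of communication. *Bell System Tech. J.* **27** 379–423, 623–656.

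SOLOFF, J. A., BARBER, R. F. and WILLETT, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**(131) 1–35.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
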